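\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pe}{p_{\mathrm{empty}}}
\newcommand{\pd}{p_{\mathrm{discharge}}}
\newcommand{\pl}{p_{\mathrm{loss}}}

\title{Moving Averages and the Utility--Discharge Tradeoff in Energy Harvesting Nodes with Finite Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor node that runs on harvested energy has to spend at a nearly constant rate without emptying its battery. Srivastava and Koksal quantified this tradeoff: for each $\beta\ge2$, a battery of size $M$ permits a utility gap $\Theta((\log M/M)^2)$ while being emptied in a fraction $\Theta(M^{-\beta})$ of the slots. We give a short proof of both rates, in which the node spends slightly less than a moving average of its harvest. The utility is any nonconstant, concave, nondecreasing, analytic function. The harvest is any ergodic process of positive mean whose centered log moment generating function has a quadratic bound near the origin, uniformly over time windows. This bound replaces the original assumptions on limits, under which we show that the statement can fail. Our proof covers all the processes originally given as examples. The same argument handles a finite data buffer, no larger than the battery, when the arrivals obey the same assumptions and their rate is below capacity.
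\end{abstract}

\section{Introduction}

Energy harvesting allows a sensor to outlive any single charge of its battery, but it makes the power supply random. When returns on power are diminishing, the node would like to spend its mean harvest $\mu$ in every slot. A finite battery can absorb only part of the fluctuation around that mean. The rest appears as uneven spending, wasted energy or outages.

The main theorem of Srivastava and Koksal~\cite[Theorem~1]{SK} describes how fast these losses vanish with the battery size $M$. For every $\beta\ge2$, it asserts that some scheme has discharge probability $\Theta(M^{-\beta})$ and falls short of the ideal utility by $\Theta((\log M/M)^2)$.\footnote{Constants in $O$, $\Omega$ and $\Theta$ are nonrandom and do not depend on the storage sizes. Logarithms are natural, and $x^+=\max\{x,0\}$.} Their scheme switches between two power levels according to the battery state. Its analysis matches a sum of optimized Chernoff bounds against the G\"artner--Ellis theorem, differentiates a root of the limiting log moment generating function, and balances the time spent at the two levels against battery overflow.

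In this paper, we reach the same rates with a scheme that needs none of these steps. The node spends the \emph{average of its last $n$ harvests, less $1/n$}. This amount is linear in the harvest, so its mean and variance can be estimated without studying the battery, and each costs $O(1/n)$ in utility. The difference between the harvest and its moving average telescopes, so the battery fluctuates only on the scale $\sqrt n$. Taking $\sqrt n$ to be a small multiple of $M/\log M$ gives the theorem. The only tail estimate is Markov's inequality, and overflow never has to be estimated.

One hypothesis has to be changed. The assumptions in~\cite{SK} concern only the \emph{limiting} log moment generating function and variance of the harvest, and we show that the statement is false in that generality. We assume instead a quadratic bound on the log moment generating function over finite windows. For ergodic harvests satisfying this bound we prove both rates, with upper and lower bounds, for every $\beta\ge2$. The lower bounds exclude only two degenerate cases in which no scheme can meet them. The proof also covers every process listed as admissible in~\cite{SK}.

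Several works have studied two-level schemes. Tse~\cite{Tse} developed them for buffer control in lossy compression, the setting that motivated~\cite{SK}. Castiglione and Matz~\cite{CM} used Wald's identity to obtain a gap $O((\log M/M)^2)$ for Markov harvests. Onyeze et al.~\cite{OSHB} bounded stockouts and overflows for i.i.d.\ inputs by renewal and martingale arguments. Our proof requires no Markov or renewal structure. Its ingredients, however, are familiar. Khojastepour and Sabharwal~\cite{KS} used moving averages for delay-constrained scheduling, and Balakrishnan et al.~\cite{BGP} used them to smooth orders in supply chains. Asgari and Neely~\cite{AN} studied linear filters of past arrivals for storage control, and our telescoping identity is a centered, lossless analogue of their Lemma~1. Sharma et al.~\cite{SMJG} proposed spending slightly less than the mean. Our Lemma~\ref{lem} is a finite-window form of the argument of Loynes~\cite{Loynes}, and the second-order expansion of the utility follows~\cite{SK}. What we add is the observation that these ingredients give the tradeoff directly.

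The paper is arranged as follows. Section~\ref{sec:battery} states the main theorem, describes the scheme and explains the change of hypothesis. Section~\ref{sec:buffer} adds a data buffer, and Section~\ref{sec:concl} concludes. The proofs are in the appendices, and Appendix~\ref{app:main} alone proves the main theorem.

\section{Approaching Maximum Utility With a Finite Battery}\label{sec:battery}

\subsection{System Model and Assumptions}

In slot $t$ the node harvests $r(t)$ units of energy, holds $B(t)$ units and spends $e(t)$ units, where
\begin{equation}\label{battery}
B(t)=\min\{M,\,[B(t-1)-e(t-1)+r(t)]^+\},\qquad 0\le e(t)\le B(t).
\end{equation}
The initial charge is arbitrary. The positive part matters only if $r(t)$ can be negative, as in Gaussian models. A scheme chooses $e(t)$ causally and, as in~\cite{SK}, may be randomized. The utility $U$ is continuous, concave and nondecreasing on $[0,\infty)$, and analytic on $(0,\infty)$.

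We write $\av{F}$ for the limit of $\tau^{-1}\sum_{t\le\tau}F(t)$. If convergence is not known, the limit is taken along any sequence of horizons on which the averages under discussion converge. Our estimates hold almost surely for all such sequences, and hence for both lower and upper limits. The performance measures are
\[
\bar U=\av{U(e)},\qquad \pe=\av{\one\{e=B\}},\qquad \pd=\av{\one\{B=0\}}.
\]
Thus $\pe$ counts the slots that leave the battery empty. The quantity $\pd\le\pe$, used in~\cite{SK}, counts those in which it is empty even after harvesting.

We call $r$ \emph{ergodic with mean $\mu$} if, almost surely, its time average converges to $\mu$ and the time average of each nonnegative function $F(t)=f(r(t-k),\dots,r(t))$ converges to a constant, possibly infinite. Stationarity is not required. For such $F$, Fatou's lemma gives
\begin{equation}\label{fatou}
\av{F}\le\sup_t\E F(t).
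\end{equation}
Let $X_j(t)=\sum_{i=0}^{j-1}(r(t-i)-\mu)$ be the surplus over the last $j$ slots. We assume that for some $v,\theta_0>0$,
\begin{equation}\label{A}
\log\E\exp(\theta X_j(t))\le v(1+j\theta^2)\qquad\text{for }|\theta|\le\theta_0,\ 1\le j\le t.\tag{A}
\end{equation}
The proof in~\cite{SK} expands $\lim_j j^{-1}\log\E\exp(\theta X_j(j))$ to second order in $\theta$. Condition~\eqref{A} asks for a quadratic bound before the limit is taken.

\subsection{A Moving-Average Energy Management Scheme}

\begin{theorem}\label{th:main}
Let $r$ be ergodic with mean $\mu>0$ and satisfy~\eqref{A}, and let the utility $U$ be nonconstant. For every $\beta\ge2$ there is a scheme, depending only on $M$ and $\beta$, for which
\[
U(\mu)-\bar U=\Theta\!\left(\Big(\frac{\log M}{M}\Big)^2\right),\qquad \pe=\Theta(M^{-\beta}).
\]
If $q=\av{\one\{r\le0\}}$ is positive, then also $\pd=\Theta(M^{-\beta})$.
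\end{theorem}

Neither nondegeneracy condition can be dropped. If $U$ is constant, every scheme has zero gap. If $q=0$, every scheme has $\pd=0$, because $B(t)\ge\min\{M,r(t)\}$.

We describe the scheme here and give the proof in Appendix~\ref{app:main}. Set
\begin{equation}\label{n}
n=\left\lfloor\Big(\frac{M}{4(\beta+5)\log M}\Big)^2\right\rfloor,\qquad N=\lceil Mn\rceil,\qquad m(t)=\frac1n\sum_{i=0}^{n-1}r(t-i).
\end{equation}
After idling for the first $n$ slots, the node spends
\begin{equation}\label{scheme}
e(t)=\min\{B(t),\,w(t)^+\},\qquad w(t)=m(t)-\frac1n.
\end{equation}
The savings of $1/n$ per slot add up to a full battery within $N$ slots. The battery is therefore at least half full, unless some surplus over at most $n$ slots has recently exceeded $M/4$ in absolute value.

Rule~\eqref{scheme} already gives the stated utility gap and $\pe=O(M^{-\beta})$, which is all one would want in practice. To make the discharge rate exactly of order $M^{-\beta}$, we add deliberate discharges. Divide time into frames of $N$ slots, and declare each a \emph{drain frame} with probability $M^{-\beta}$, independently of everything else. In a drain frame the node spends $e(t)=B(t)$ instead of~\eqref{scheme}.

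\begin{example}[The harvest models of~\cite{SK}]
Three families are offered in~\cite{SK}: i.i.d.\ sequences, Gaussian sequences with summable autocovariance $\rho$, and either of these plus a periodic sequence. All are ergodic, by Birkhoff's theorem for the shift by one period. For an i.i.d.\ sequence with a moment generating function near $0$, \eqref{A} follows from Taylor's formula. In the Gaussian case its left side is at most $\frac12j\theta^2\sum_{k\in\mathbb Z}|\rho(k)|$. A periodic term, with its mean included in $\mu$, changes $X_j(t)$ by a bounded amount.

The list in~\cite{SK} even allows i.i.d.\ harvests that merely have all moments finite. Theorem~\ref{th:main} holds for these too, since its proof uses~\eqref{A} only through~\eqref{tail} and~\eqref{fourth} below. The fourth moment bound~\eqref{fourth} follows by expanding the sum. For~\eqref{tail}, let $\sigma^2$ be the variance and put $Z=(r-\mu)\one\{|r-\mu|\le\sqrt n\}$. Since $|\E Z|\le\sigma^2/\sqrt n$ and $\exp(x)\le1+x+x^2$ on $[-1,1]$, we have $\E\exp(\pm Z/\sqrt n)\le1+2\sigma^2/n$. So~\eqref{tail} holds for the truncated sums, with $v=\sigma^2$. Truncation changes such a sum with probability at most $n\Prob(|r-\mu|>\sqrt n)$, which decays faster than every power of $M$. A periodic term again affects only the constants.
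\end{example}

\subsection{Limits of the Asymptotic Assumptions}

The argument in~\cite{SK} finds a decay exponent for a fixed battery drift and then lets the drift shrink with $M$. This requires some uniformity. The next theorem shows that the limiting quantities cannot supply it, even when they are those of a bounded i.i.d.\ sequence.

\begin{theorem}\label{th:counter}
Let $U(e)=\log(1+e)$. There are a stationary ergodic process $r$ with values in $[0,4]$ and battery sizes $M_k\to\infty$ such that:
\begin{enumerate}
\item the limits of $j^{-1}\log\E\exp(\theta X_j(j))$, for all real $\theta$, and of $j^{-1}\operatorname{var}X_j(j)$ exist and equal those of an i.i.d.\ sequence uniform on $\{1,3\}$;
\item with battery size $M_k$, every scheme has $U(\mu)-\bar U=\Omega(M_k^{-3/2})$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:counter}, adds rare and shallow droughts to an i.i.d.\ harvest. Each drought is repaid as soon as it ends, so the limits do not detect it, but its deficit exceeds the battery. In a related spirit, Tsirelson~\cite{Tsirelson} showed that a stationary process can have unrelated moderate deviations on different scales.

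\section{Approaching Maximum Utility With a Finite Buffer and Battery}\label{sec:buffer}

\subsection{System Model and Assumptions}

Suppose now that $a(t)\ge0$ bits arrive in slot $t$ at a buffer of size $K$. Spending $e(t)$ transmits $g(t)=C(e(t))$ bits, where $C$ is continuous and nondecreasing with $C(0)=0$. In addition to~\eqref{battery}, we have
\[
Q(t)=\min\{K,\,Q(t-1)-g(t-1)+a(t)\},\qquad g(t)\le Q(t).
\]
The average utility is $\bar U_D=\av{U_D(g)}$, where $U_D$ satisfies the same conditions as $U$. The data loss rate is $\pl=\av{\one\{Q=K\}}$.

\subsection{A Moving-Average Service Scheme}

The same method gives the rates of~\cite[Theorem~3]{SK} when both inputs satisfy~\eqref{A}.

\begin{theorem}\label{th:buffer}
Let $r$ and $a$ be ergodic with positive means $\mu$ and $\lambda<C(\mu)$, and let each satisfy~\eqref{A} when centered at its own mean. For every $\beta>0$ there are $\alpha>0$ and a scheme such that, as $K\to\infty$ with $M\ge K$,
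\[
\pl=O(K^{-\beta}),\qquad \pe=O(\exp(-\alpha M)),\qquad U_D(\lambda)-\bar U_D=O\!\left(\Big(\frac{\log K}{K}\Big)^2\right).
\]
If $U_D''(\lambda)<0$, the last estimate holds with $\Theta$ in place of $O$.
\end{theorem}

The node serves slightly more than a moving average of the arrivals, and caps its power below $\mu$. The free space in the buffer then behaves like the battery of Theorem~\ref{th:main}. Details are in Appendix~\ref{app:buffer}.

\section{Conclusions}\label{sec:concl}

For ergodic inputs satisfying~\eqref{A}, the rates of~\cite[Theorem~1]{SK} follow from a telescoping sum, a union bound and a quadratic bound on the utility. The scheme that achieves them needs no knowledge of the harvest statistics or of the utility. We do not claim that~\eqref{A} is the weakest possible condition, but Theorem~\ref{th:counter} shows that some control over finite windows is needed.

\appendices

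\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We begin with a deterministic lemma.

\begin{lemma}\label{lem}
Let $N\epsilon\ge M$ and $Y(t-N)\ge0$, and suppose that
\[
Y(s)\ge\min\{M,\,Y(s-1)+\epsilon+V(s)-V(s-1)\}\qquad\text{for }t-N<s\le t.
\]
Then $Y(t)\ge M+V(t)-V(u)$ for some $u\in[t-N,t]$.
\end{lemma}
\begin{IEEEproof}
Let $u$ be the last slot in $[t-N,t]$ with $Y(u)\ge M$, or $u=t-N$ if there is none. In both cases $Y(u)+(t-u)\epsilon\ge M$. For $u<s\le t$ we have $Y(s)<M$, so $Y(s)-Y(s-1)\ge\epsilon+V(s)-V(s-1)$. Sum over these $s$.
\end{IEEEproof}

Let $M$ be large. By~\eqref{n}, $1/n=\Theta((\log M/M)^2)$, and $M^{-\beta}=o(1/n)$ because $\beta\ge2$. Markov's inequality and~\eqref{A} at $\theta=\pm1/\sqrt n$ give
\begin{equation}\label{tail}
\Prob(|X_j(t)|>M/4)\le2\exp\Big(2v-\frac{M}{4\sqrt n}\Big)=O(M^{-\beta-5}),\qquad 1\le j\le n.
\end{equation}
At $\theta=\pm\theta_0/\sqrt j$, \eqref{A} bounds an exponential moment of $|X_j(t)|/\sqrt j$, so
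\begin{equation}\label{fourth}
\E X_j(t)^4=O(j^2).
\end{equation}
Both bounds are uniform in $j$ and $t$.

\emph{Step 1: The battery.} Call a slot $t>N+n$ \emph{calm} if $|X_j(s)|\le M/4$ for all $1\le j\le n$ and $t-N\le s\le t$. Call it \emph{regular} if, in addition, neither its frame nor the preceding one is a drain frame. There are fewer than $M^5$ pairs $(j,s)$, and drain frames have frequency $M^{-\beta}$. By~\eqref{tail} and~\eqref{fatou}, the irregular slots therefore have frequency $O(M^{-\beta})$.

Averaging $X_j(s)-X_j(s-1)=r(s)-r(s-j)$ over $j=1,\dots,n$ gives
\begin{equation}\label{telescope}
r(s)-m(s-1)=V(s)-V(s-1),\qquad V(s)=\frac1n\sum_{j=1}^nX_j(s).
\end{equation}
Let $t$ be regular and $t-N\le s\le t$. Then $|V(s)|\le M/4$. Also $|w(s)-\mu|\le(M/4+1)/n<\mu$, so $e(s)\le w(s)<2\mu$. By~\eqref{battery} and~\eqref{telescope}, Lemma~\ref{lem} applies with $Y=B$ and $\epsilon=1/n$, and gives $B(t)\ge M/2$. Hence
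\[
e(t)=w(t)<B(t)\qquad\text{in every regular slot,}
\]
and $\pd\le\pe=O(M^{-\beta})$.

\emph{Step 2: The utility.} Since $\av{m}=\mu$ and $w-\mu=(X_n-1)/n$, we obtain from~\eqref{fatou} and~\eqref{fourth} that
\begin{equation}\label{moments}
\av{w}=\mu-1/n,\qquad\av{(w-\mu)^2}=O(1/n),\qquad\av{(w-\mu)^4}=O(1/n^2).
\end{equation}
For a large enough constant $c>0$,
\begin{equation}\label{parabola}
U(x)\ge P(x):=U(\mu)+U'(\mu)(x-\mu)-c(x-\mu)^2\qquad\text{for all }x\ge0.
\end{equation}
This follows from Taylor's formula when $|x-\mu|\le\mu/2$, and from $U(x)\ge U(0)$ otherwise. By Step~1,
\[
U(e(t))\ge P(w(t))-\big(\max P-U(0)\big)\one\{t\text{ is irregular}\}.
\]
Averaging and using~\eqref{moments} gives $U(\mu)-\bar U=O(1/n)$. This proves all the upper bounds.

\emph{Step 3: The matching lower bounds.} Let $J(t)$ indicate that $t$ lies in a drain frame. For $F(t)$ equal to $1$, $r(t)^+$ or $\one\{r(t+1)\le0\}$, we have $\av{JF}=M^{-\beta}\av{F}$. Indeed, at each fixed position within the frames, the variables $(J-M^{-\beta})F$ are centered, uncorrelated and bounded in $L^2$, and averages of such variables tend to zero almost surely~\cite[Theorem~5.1.2]{Chung}.

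If $J(t)=1$, then slot $t$ leaves the battery empty and $B(t+1)\le r(t+1)^+$. Consequently
\[
\pe\ge M^{-\beta},\qquad\pd\ge qM^{-\beta},\qquad\av{JB}\le M^{-\beta}\big(\av{r^+}+M/N\big)=o(1/n),
\]
where $M/N$ accounts for the first slot of each drain frame. In every slot $t>n$,
\[
e\le w^++JB\le w+(w-\mu)^4/\mu^3+JB.
\]
So~\eqref{moments} gives $\av{e}\le\mu-(1-o(1))/n$, and by concavity
\[
U(\mu)-\bar U\ge U'(\mu)\big(\mu-\av{e}\big)\ge(1-o(1))\,U'(\mu)/n.
\]
Finally, $U'(\mu)>0$. Otherwise $U$ would be constant on $[\mu,\infty)$ and, being analytic, constant everywhere. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:counter}}\label{app:counter}

For $k\ge1$, let $\epsilon_k=2^{-k}$, choose distinct primes $L_k\ge\epsilon_k^{-7}$, and put $M_k=\epsilon_kL_k/2$. Let $y_k$ have period $L_k^2$. Within a period it equals $-\epsilon_k$ for $L_k$ slots (a \emph{drought}), then $\epsilon_k$ for $L_k$ slots, and then $0$. Give the $y_k$ independent uniform phases. Let $z$ be an independent i.i.d.\ sequence, uniform on $\{1,3\}$, and set $r=z+\sum_ky_k$.

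This process is stationary, takes values in $[0,4]$ and has mean $2$. By the Chinese remainder theorem, any finitely many phases run through a single cycle, so the phase process is ergodic. Its product with the mixing process $z$ is then ergodic too.

\emph{The limits.} Put $S_k(j)=\sum_{t=1}^jy_k(t)$. Then $|S_k(j)|\le\epsilon_k\min\{j,L_k\}$. By dominated convergence, $\sum_k|S_k(j)|$ has a nonrandom bound that is $o(j)$. Hence $r$ and $z$ have the same limiting log moment generating function. The $S_k(j)$ are independent and centered, and
\[
\E S_k(j)^2\le\epsilon_kL_k\,\E|S_k(j)|\le\epsilon_kL_k\cdot\frac{2\epsilon_kj}{L_k}=2\epsilon_k^2j.
\]
Each $S_k(j)$ is also bounded in $j$, so dominated convergence gives $\sum_k\E S_k(j)^2=o(j)$. Thus the asymptotic variances agree as well.

\emph{The utility.} Fix $k$ and any scheme with battery size $M_k$. The droughts of $y_k$ occupy a fraction $1/L_k$ of the slots. By independence and the ergodic theorem, the average harvest over these slots is $2-\epsilon_k$. During one drought, the node spends at most $M_k$ more than it harvests. Its average spending over these slots is therefore at most $2-\epsilon_k/2$.

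Since $U''\le-1/9$ on $[0,2]$, we have $U(e)\le U(2)+U'(2)(e-2)-((2-e)^+)^2/18$ for all $e\ge0$. We average this inequality, use $\av{e}\le\av{r}=2$, and apply Jensen's inequality over the drought slots:
\[
U(2)-\bar U\ge\frac{(\epsilon_k/2)^2}{18L_k}=\frac{\epsilon_k^3}{144M_k}\ge\frac{(2M_k)^{-1/2}}{144M_k}.
\]
The last step uses $2M_k\ge\epsilon_k^{-6}$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:buffer}}\label{app:buffer}

We may assume $\beta\ge4$. Define $n$, $N$, $m$, $V$ and calm slots as before, with $(a,\lambda,K)$ in place of $(r,\mu,M)$. Fix $\delta\in(0,\mu)$ with $G=C(\mu-\delta)>\lambda$, and put
\[
w(t)=m(t-1)+\frac1n+\frac{(-1)^t}{\sqrt n}.
\]
The alternating term serves only to give the lower bound on the gap. By continuity of $C$, the node can choose $e(t)\le\min\{B(t),\mu-\delta\}$ so that
\[
g(t)=\min\big\{Q(t),\,w(t)^+,\,C(\min\{B(t),\mu-\delta\})\big\}.
\]

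\emph{Step 1: The battery.} Let $H=\lceil M/\delta\rceil$. Call $t>H$ \emph{dry} if the harvest surplus $X_j(t)$ is below $-M/2$ for some $1\le j\le H$. Apply Lemma~\ref{lem} to $B$, with window $H$, drift $\delta$ and the partial sums of $r-\mu$. If $t$ is not dry, it gives $B(t)\ge M/2>e(t)$. Take $\theta=\min\{\theta_0,\delta/(4v)\}$. By~\eqref{A},
\[
\Prob(t\text{ is dry})\le H\exp(v+vH\theta^2-\theta M/2)=O(M\exp(-\theta M/4)).
\]
With~\eqref{fatou}, this proves the bound on $\pe$ for $\alpha=\theta/5$.

\emph{Step 2: The buffer.} Call $t>N+H$ \emph{good} if it is calm and no slot in $[t-N,t]$ is dry. Since $M\ge K$ and $N\le K^3$, the other slots have frequency $O(K^{-\beta})$. For good $t$ and $t-N<s\le t$, we have $0<w(s)<G$ once $K$ is large, and so $g(s)=\min\{Q(s),w(s)\}$. The free space $Y=K-Q+g\ge0$ then satisfies
\[
Y(s)\ge\min\{K,\,Y(s-1)+w(s)-a(s)\}.
\]
By~\eqref{telescope}, $w(s)-a(s)=1/n+W(s)-W(s-1)$, where $W(s)=-V(s)+(-1)^s/(2\sqrt n)$. Lemma~\ref{lem} gives $Y(t)\ge K/2-1$. Hence $Q(t)\le K/2+1+G<K$, and $\pl=O(K^{-\beta})$.

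\emph{Step 3: The utility.} At most $a(t)\one\{Q(t)=K\}$ bits are lost in slot $t$. By the Cauchy--Schwarz inequality,
\[
0\le\lambda-\av{g}\le\big(\av{a^2}\,\pl\big)^{1/2}=O(K^{-2})=O(1/n).
\]
As in~\eqref{moments}, $\av{w}=\lambda+1/n$ and $\av{(w-\lambda)^2}=O(1/n)$. Since $g\le w^+\le w+(w-\lambda)^2/\lambda$,
\begin{equation}\label{close}
\av{|g-w|}=\av{w-g}+2\av{(g-w)^+}=O(1/n).
\end{equation}
Since $|g-\lambda|\le G$, we also have $(g-\lambda)^2\le(w-\lambda)^2+2G|g-w|$, so $\av{(g-\lambda)^2}=O(1/n)$. Applying~\eqref{parabola} to $U_D$ at $\lambda$ now gives $U_D(\lambda)-\bar U_D=O(1/n)$.

For the lower bound, $|m(t)-m(t-1)|\le(a(t)+a(t-n))/n$, so pairing consecutive slots gives $\av{(-1)^tm(t-1)}=O(1/n)$. By~\eqref{close},
\[
\av{(-1)^t(g(t)-\lambda)}=n^{-1/2}+O(1/n),
\]
and hence $\av{(g-\lambda)^2}\ge(1-o(1))/n$. If $U_D''(\lambda)<0$, concavity and compactness give $c'>0$ such that
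\[
U_D(x)\le U_D(\lambda)+U_D'(\lambda)(x-\lambda)-c'(x-\lambda)^2\qquad\text{for }0\le x\le G.
\]
Averaging at $x=g(t)$ and using $\av{g}\le\lambda$ gives $U_D(\lambda)-\bar U_D=\Omega(1/n)$. \hfill\IEEEQED

\end{document}
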